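# The Effective Number of Tissues Governs the Cost of Estimating eQTL Sharing in the MT-eQTL Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MT-eQTL model describes the sharing of genetic effects among $K$ tissues by an unrestricted distribution on $2^K$ configurations. We show that the cost of learning this distribution is governed by a functional $\kappa$ of the effect covariance, which we call the effective number of tissues. We assume centered Gaussian effects with variances bounded above and below, and a null correlation matrix with eigenvalues bounded below. For known covariances, the probability of any family of configurations can be estimated without bias, using $K^{O(\kappa^3)}$ gene-SNP pairs and operations. This improves to $K^{O(\kappa)}$ if the null eigenvalues are also bounded above and the effect eigenvalues are bounded below. Conversely, $\exp(c\kappa/\sqrt{\log K})/K^{O(1)}$ pairs are needed even to estimate how often an eQTL is present in a majority of tissues. If the effects have a common factor with loadings bounded away from zero, then $\kappa$ is bounded and the cost is polynomial in $K$. The upper bounds extend to unknown covariances and to block dependence, provided the null and full configurations each have probability at least $1/K$. They yield false discovery control for every family of configurations, and accurate local false discovery rates when the configuration distribution is nearly sparse.

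## 1 Introduction

An expression quantitative trait locus (eQTL) is a genetic variant associated with the expression of a gene. The association may be present in some tissues and absent in others, and the set of tissues in which it is present is called its configuration. A central aim of multi-tissue studies is to learn how often each kind of configuration occurs. These frequencies measure how widely regulation is shared, and they determine the error rate of any claim about tissue specificity.

Li, Shabalin, Rusyn, Wright and Nobel (2013) addressed this problem with the hierarchical MT-eQTL model, which gives a free probability to each of the $2^K$ configurations. They fitted it to nine tissues and identified large $K$ as perhaps the main open direction. Li et al. (2018) later projected that the same algorithm would need over thirty CPU years for twenty tissues. It has been unclear whether the exponential cost belongs to the algorithm or to the problem.

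In this paper we show that the answer depends on the covariance $\Sigma$ of the effect sizes, through the number
$$
\kappa=\min\{v^T(I+\Sigma)^{-1}v:\ |v_k|\ge1\text{ for all }k\}.
$$
Independent effects give $\kappa$ of order $K$. A factor with substantial loadings on all tissues gives a bounded $\kappa$.

We work with centered Gaussian effects, under the variance and eigenvalue bounds of Section 2.1. Our contributions are the following.

1. We construct an unbiased inverse of the model. Its variance and running time are $K^{O(\kappa^3)}$, and $K^{O(\kappa)}$ under two further eigenvalue bounds. The configuration distribution is arbitrary (Theorem 3.1).
2. We prove a lower bound for every admissible pair of covariance matrices. Under the further eigenvalue bounds, the exponents in the two results agree up to logarithmic factors (Theorem 3.2 and Corollary 3.3).
3. We treat unknown covariances and block dependence, assuming that the null and full configurations are not very rare. We then derive guarantees for sharing probabilities, false discovery control and, for nearly sparse distributions, local false discovery rates (Section 4).

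### 1.1 Related work

Configuration models for several tissues or studies were also developed by Flutre et al. (2013) and Heller and Yekutieli (2014). Methods for many tissues usually change the prior. HT-eQTL (Li et al., 2018) assembles pairwise fits into a multi-probit distribution, and mash (Urbut et al., 2019) uses a limited collection of covariance patterns. We leave the configuration distribution unrestricted. We know of no earlier bounds that determine the cost of estimating it in terms of $\Sigma$.

The closest theory concerns population recovery (Dvir et al., 2012), in which a distribution on $\{0,1\}^K$ is observed through independent erasures or bit flips. With bit flips, De, Saks and Tang (2016) gave an algorithm polynomial in $K$ and the size of the support. Without a support bound, even one configuration probability requires $\exp(\Theta(K^{1/3}))$ samples (Polyanskiy, Suresh and Wu, 2017; De, O'Donnell and Servedio, 2017). These results rely on the product form of the noise. In MT-eQTL the coordinates are dependent given the configuration, and we show that this dependence can make *every* family of configurations estimable at polynomial cost.

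General algorithms for Gaussian mixtures do not give such a result. Even in the spherical case, the bounds of Diakonikolas and Kane (2024) are polynomial in the number of components, which here is $2^K$.

Several of our tools are borrowed. The upper bound uses the perceptron argument of Novikoff (1962) and Monte Carlo matrix inversion (Forsythe and Leibler, 1950). Combining a filter with inclusion-exclusion also appears in De, Saks and Tang (2016). The lower bound uses Fourier analysis of the Hamming weight, as do the two 2017 papers above. Quadratic programs like the one defining $\kappa$ are known to govern one-sided high excursions of Gaussian fields (Adler, Moldavskaya and Samorodnitsky, 2014). Lemma B.1 gives the two-sided bound at a fixed level that we need.

## 2 The Model and the Effective Number of Tissues

### 2.1 Hierarchical Model

Let $K\ge2$. We identify a configuration $\gamma\in\{0,1\}^K$ with the set of tissues where it equals one, and write $u\cdot v$ for the entrywise product. The vector of z-statistics of a gene-SNP pair is
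$$
Z=\Gamma\cdot\alpha+\xi,\qquad \Gamma\sim p,\quad \alpha\sim\mathcal N_K(0,\Sigma),\quad \xi\sim\mathcal N_K(0,\Delta),\tag{1}
$$
where $\Gamma,\alpha,\xi$ are independent. This is the MT-eQTL model with mean effect zero, the version fitted by Li et al. (2013, 2018).

Let $f_\gamma$ be the density of $\mathcal N_K(0,\Delta+\Sigma\cdot\gamma\gamma^T)$. For any real or complex measure $\nu$ on configurations, put $f_\nu=\sum_\gamma\nu(\gamma)f_\gamma$. Thus $Z$ has density $f_p$.

Fix $L\ge1$. We assume throughout:

**(A)** $\Delta$ has unit diagonal, $\Delta\succeq I/L$, and $1/L\le\Sigma_{kk}\le L$ for all $k$.

We call $(\Delta,\Sigma)$ *regular* if also $\Delta\preceq LI$ and $\Sigma\succeq I/L$. In both cases the largest eigenvalue of $\Sigma$ may be of order $K$.

Positive constants $c,C$ depend only on $L$ unless stated otherwise, and may change from line to line. In running times, real arithmetic, elementary functions, and uniform or normal draws have unit cost. Standard matrix factorizations have polynomial cost.

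### 2.2 The Effective Number of Tissues

**Definition.** For positive definite $G$, let $\operatorname{cap}(G)=\min\{v^TG^{-1}v:\ |v_k|\ge1\text{ for all }k\}$. The *effective number of tissues* is $\kappa=\operatorname{cap}(I+\Sigma)$. We put $\kappa_*=\kappa$ in the regular case and $\kappa_*=\kappa^3$ otherwise.

**Proposition 2.1.**

(a) $\max\{1/(1+L),\,K/(1+\|\Sigma\|)\}\le\kappa\le K$.

(b) If $\Sigma\succeq vv^T$ and $|v_k|\ge a>0$ for all $k$, then $\kappa\le a^{-2}$.

(c) If $|(\Sigma u)_k|\ge1$ for all $k$, then $\kappa\le u^T\Sigma u$.

*Proof.* For the lower bounds in (a), use $v^TG^{-1}v\ge v_1^2/G_{11}$ and $v^TG^{-1}v\ge\|v\|^2/\|G\|$. For the upper bound, take $v=\mathbf 1$. In (b), $v^T(I+\Sigma)^{-1}v\le1$ and $v/a$ is feasible. In (c), take $v=\Sigma u$ and use $\Sigma(I+\Sigma)^{-1}\Sigma\preceq\Sigma$. ∎

Part (b) covers a common factor with loadings of either sign, whatever the remaining covariance may be.

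## 3 Estimation of the Configuration Distribution

In this section $\Delta$ and $\Sigma$ are known.

### 3.1 An Unbiased Inverse

A single vector $Z$ rarely reveals its configuration. It can nevertheless be converted into a weighted configuration that is correct on average.

**Theorem 3.1.** Assume (A), and let $B=K^{C\kappa_*}$ for a suitable $C$. There is a randomized algorithm that, given $\Delta$, $\Sigma$ and $L$, maps $z\in\mathbb R^K$ to a pair $(w,\hat\gamma)\in\mathbb R\times\{0,1\}^K$ with the following properties.

(i) If the input has density $f_\gamma$, then $\mathbb E[wF(\hat\gamma)]=F(\gamma)$ for every function $F$ on $\{0,1\}^K$.

(ii) For every fixed input, both $\mathbb Ew^2$ and the expected running time are at most $B$.

The proof is in Section A of the supplementary material, and rests on the following idea. If an eQTL is present in a small set $D$ of tissues, reweighting by a function of $Z_D$ shifts its effects in other tissues. We choose the weight so that configurations that miss part of $D$ cancel exactly. Wherever the shift is large, the configuration can be read by thresholding. If the eQTL is also present in a tissue where the shift is small, we add that tissue to $D$. Each addition is a perceptron update, so at most $O(\kappa)$ additions occur, whatever the configuration.

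Taking $F=\operatorname{sign}(p-p')$ gives a quantitative form of identifiability:
$$
\|p-p'\|_1\le\sqrt B\,\|f_p-f_{p'}\|_1\qquad\text{for all }p,p'.
$$

### 3.2 A Lower Bound for Every Covariance

Let $\mathrm{Maj}=\{\gamma:|\gamma|>K/2\}$.

**Theorem 3.2.** For $0<\epsilon<1/4$ there are $K_\epsilon$ and $c_\epsilon>0$, depending only on $\epsilon$ and $L$, such that the following holds for $K\ge K_\epsilon$. There are distributions $p^+$ and $p^-$, each giving mass at least $1/K$ to both $\mathbf 0$ and $\mathbf 1$, with
$$
p^+(\mathrm{Maj})\ge1-\epsilon,\qquad p^-(\mathrm{Maj})\le\epsilon,
$$
such that for every $(\Delta,\Sigma)$ satisfying (A),
$$
\|f_{p^+}-f_{p^-}\|_1\le16K\exp\Big(-\frac{c_\epsilon\kappa}{\sqrt{\log(2K/\kappa)}}\Big).\tag{2}
$$

The proof is in Section B. Define $N^*$ as the least number of independent pairs for which every family $T\subseteq\{0,1\}^K$ has an estimator with $\sup_p\mathbb P(|\hat p(T)-p(T)|>1/4)\le1/4$.

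**Corollary 3.3.** Under (A),
$$
\frac{c\,\kappa}{\sqrt{\log(2K/\kappa)}}-C\log K\ \le\ \log N^*\ \le\ C\kappa_*\log K .
$$

*Proof.* For the upper bound, average $w\,\mathbb I(\hat\gamma\in T)$ over $\lceil64B\rceil$ pairs and use Chebyshev's inequality. For the lower bound, take $\epsilon=1/8$. An estimator of $p(\mathrm{Maj})$ with the required accuracy distinguishes $p^+$ from $p^-$ with total error at most $1/2$. Hence $N^*\|f_{p^+}-f_{p^-}\|_1\ge1$. The case $K<K_\epsilon$ is absorbed by $C$. ∎

Along any sequence of models satisfying (A) with fixed $L$, it follows that $N^*$ is quasi-polynomial in $K$ if and only if $\kappa$ is bounded by a power of $\log K$. If $\kappa$ is bounded, then both $N^*$ and the running time are polynomial.

## 4 Multi-Tissue Inference

### 4.1 Unknown Covariances and Linkage Disequilibrium

Now let $p,\Delta,\Sigma$ all be unknown. We observe $Z_\lambda$ for $N$ gene-SNP pairs $\lambda$, where each $(\Gamma_\lambda,Z_\lambda)$ has the law (1). We add two assumptions.

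**(B)** $p(\mathbf 0)\ge1/K$ and $p(\mathbf 1)\ge1/K$.

**(C)** The pairs are divided into known, mutually independent blocks of size at most $b$. Dependence within a block is arbitrary.

Assumption (B) is used only to estimate $\Delta$ and $\Sigma$.

**Theorem 4.1.** Assume (A)–(C), and let $B=K^{C\kappa_*}$ for a suitable $C$. There is a procedure that uses only the data, the blocks and $L$, and attaches to each pair a triple $(w_\lambda,\hat\gamma_\lambda,\hat Z_\lambda)$ with the following property. For every $0<\epsilon<1$ and every fixed measurable map $F$ from $\{0,1\}^K\times\mathbb R^K$ to the unit ball of a Euclidean space of any dimension,
$$
\mathbb P\Big(\Big\|\frac1N\sum_\lambda w_\lambda F(\hat\gamma_\lambda,\hat Z_\lambda)-\mathbb EF(\Gamma,Z)\Big\|>\epsilon\Big)\le\frac{Bb}{N\epsilon^2}.
$$
Except on a set of data of probability at most $Bb/N$, the expected running time is at most $BN$.

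The proof is in Section C. The theorem lets us treat the weighted triples as a sample in which the configurations are observed. The rest of this section assumes (A)–(C), except for Proposition 4.4, and enlarges the constant in $B$ as needed.

### 4.2 Assessment of Tissue Sharing

Let $\delta_\gamma$ be the point mass at $\gamma$, and define the signed measure $\hat p=N^{-1}\sum_\lambda w_\lambda\delta_{\hat\gamma_\lambda}$. It has at most $N$ atoms.

**Corollary 4.2.** Fix a family $T$. With probability at least $1-Bb/(N\epsilon^2)$,
$$
|\hat p(T)-p(T)|\le\epsilon,\qquad\|\hat p-p\|_2\le\epsilon,\qquad\sum_{j=0}^K\big|\hat p(|\gamma|=j)-p(|\gamma|=j)\big|\le\epsilon .
$$

*Proof.* Take $F$ to be the indicator of $T$, the coordinate vector indexed by $\gamma$, and the coordinate vector indexed by $|\gamma|$. In the last case use accuracy $\epsilon/\sqrt{K+1}$. ∎

The second bound covers all $2^K$ configuration probabilities at once. The third covers the sharing curve in Figure 2 of Li et al. (2013).

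### 4.3 False Discovery Control for a Family of Configurations

Consider testing $\Gamma_\lambda\notin T$ against $\Gamma_\lambda\in T$. Let $R_1,\dots,R_J$ be candidate rejection regions, fixed in advance or built from independent data. They could be level sets of an approximate local false discovery rate, which need not be correctly specified.

Let $N_j$ and $V_j$ be the numbers of discoveries and false discoveries made by $R_j$, and put
$$
\hat V_j=\sum_\lambda w_\lambda\,\mathbb I(\hat\gamma_\lambda\notin T,\ \hat Z_\lambda\in R_j).
$$
Given a level $a\in(0,1)$, use the region with largest $N_j$ among those with $\hat V_j+\epsilon N\le aN_j$. If there is none, reject nothing.

**Corollary 4.3.** With probability at least $1-BJb/(N\epsilon^2)$, the false discovery proportion of this procedure is at most $a$. On the same event, it makes at least as many discoveries as every candidate with $V_j+2\epsilon N\le aN_j$.

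*Proof.* Apply Theorem 4.1 with accuracy $\epsilon/2$ to each function $\mathbb I(\gamma\notin T,z\in R_j)$. Apply Chebyshev's inequality to each $V_j$, whose variance is at most $bN$. With the stated probability, $\max_j|\hat V_j-V_j|\le\epsilon N$, and both claims follow. ∎

The dependence on $\kappa$ cannot be avoided in testing either.

**Proposition 4.4.** In the setting of Theorem 3.2, suppose the $N$ pairs are independent and $N$ times the right side of (2) is at most $2\epsilon$. Let $T=\mathrm{Maj}$. Any procedure with false discovery rate at most $a$ under $p^-$ rejects an expected fraction at most $a+3\sqrt\epsilon$ of the pairs under $p^+$. Yet under $p^+$, rejecting every pair has false discovery rate at most $\epsilon$.

*Proof.* Let $X$ be the fraction rejected and $Y$ the fraction of pairs in $\mathrm{Maj}$. The false discovery proportion is at least $\mathbb I(X>\sqrt\epsilon)-Y/\sqrt\epsilon$. So $\mathbb P(X>\sqrt\epsilon)\le a+\sqrt\epsilon$ under $p^-$. The two laws of the data are within $\epsilon$ in total variation. Hence $\mathbb EX\le\sqrt\epsilon+a+\sqrt\epsilon+\epsilon$ under $p^+$. The last claim follows from $p^+(\mathrm{Maj})\ge1-\epsilon$. ∎

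### 4.4 Local False Discovery Rates

Let $\eta_T(z)=\mathbb P(\Gamma\notin T\mid Z=z)$. For $1\le s\le2^K$, let $e_s$ be the mass of $p$ outside its $s$ most likely configurations.

Form $\tilde p$ by keeping the $s$ largest entries of $\hat p$, discarding negative ones, and normalizing. If nothing remains, take $\tilde p=\delta_{\mathbf 0}$. Let $\tilde\eta_T$ be computed from $\tilde p$ and either pair of covariance estimates from Section C. It involves at most $s$ Gaussian densities.

**Corollary 4.5.** With probability at least $1-Bsb/(N\epsilon^2)$,
$$
\int\max_T|\tilde\eta_T(z)-\eta_T(z)|\,f_p(z)\,dz\le2e_s+\epsilon .
$$

*Proof.* Put $y=\sqrt s\,\|\hat p-p\|_2$, and let $U$ be the retained set of $s$ configurations. Comparison with the $s$ most likely configurations gives $p(U)\ge1-e_s-2y$. Before normalization the $\ell_1$ error is therefore at most $e_s+3y$. Normalization at most doubles it.

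The integral is the mean total variation distance between two posteriors, so it is at most the $L^1$ distance between the corresponding joint densities. That distance is at most $2e_s+6y+\max_\gamma\|\hat f_\gamma-f_\gamma\|_1$. Now use Corollary 4.2 and the bounds (9) and (10) of Section C. ∎

## 5 Examples

**The GTEx fit.** In the nine-tissue estimate of $\Sigma$ reported by Li et al. (2013), the row for heart has diagonal entry $3.2123$ and smallest entry $3.1225$. Proposition 2.1(c) gives $\kappa\le3.2123/3.1225^2<0.33$. More generally, $\kappa$ stays bounded as tissues are added, provided one tissue keeps a covariance bounded away from zero with all the others. The reported off-diagonal entries of $\Delta$ lie between $0.07$ and $0.2$. If that pattern persisted, regularity would fail for large $K$, but (A) and bounded $\kappa$ already suffice for polynomial cost.

**Nonnegative covariances.** Suppose $\Sigma$ has nonnegative entries and row sums in $[r,2r]$, with $r\ge1$. Parts (a) and (c) of Proposition 2.1 give $K/(3r)\le\kappa\le2K/r$. Thus $\kappa$ is comparable to the reciprocal of the average entry of $\Sigma$. For bounded $r$, as with independent or short-range effects, $N^*\ge e^{c'K}$ for large $K$, where $c'>0$ depends on $L$ and $r$.

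**Groups of tissues.** Let $\Delta=I$, and divide the tissues into $d$ groups of size $\ell$. Let each effect be the sum of a group factor and a private term, all independent and standard normal. Proposition 2.1(a) and the choice $v=\mathbf 1$ give $\kappa=d\ell/(\ell+2)$. For $d=\ell=\sqrt K$, the remark at the end of Section B shows that $\log N^*$ has exact order $\kappa\log K$. So the logarithm in the upper bound cannot be removed in general.

## 6 Conclusion

Under (A), the cost of estimating tissue sharing is governed by the effective number of tissues. When the effects share a factor with loadings bounded away from zero, polynomial cost is possible without restricting the form of the configuration distribution.

The results have limits. Our constants are large, and we have not implemented the procedure. The estimator gives great weight to rare, strong eQTL, so it relies on Gaussian tails and on the independence of effect size and configuration. For diffuse $p$ we obtain false discovery control relative to given candidates, but we do not claim the power of the true local false discovery rate. It remains open whether $\kappa^3$ can be replaced by $\kappa$ without regularity.

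# Supplementary Materials

## A Proof of Theorem 3.1

We say that a random pair $(w,x)$ *represents* the signed measure $\mathbb E[w\delta_x]$. A randomized map represents a signed kernel in the same way. When such maps are composed with fresh randomness and their weights are multiplied, the kernels compose. Uniform bounds on second moments also multiply.

We must represent $\delta_\gamma$ using an input with density $f_\gamma$. Since $\kappa\ge1/(1+L)$, fixed powers of $K$ and factors $K^{C\kappa}$ can be absorbed into $K^{C\kappa_*}$.

### A.1 A Tree of Depth $O(\kappa)$

Let $G=\Sigma$ in the regular case and $G=I+\Sigma$ otherwise. Put $g=L+1$. In both cases $G_{kk}\le g$ and $\operatorname{cap}(G)\le g\kappa$. In the regular case the latter follows from $I+\Sigma\preceq g\Sigma$. Let $e_k$ denote the $k$th coordinate vector. The next lemma is Novikoff's perceptron bound.

**Lemma A.1.** Let $|v_k|\ge1$ and $y_k=\operatorname{sign}(v_k)$ for all $k$. Starting from $n=0$, make $j$ updates $n\mapsto n+y_ke_k$, each at an index with $y_k(Gn)_k<g$. Then $n^TGn\le3gj$ and $j\le3g\,v^TG^{-1}v$.

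*Proof.* Each update raises $n^TGn$ by less than $3g$ and raises $v^Tn$ by at least one. Thus $j^2\le(v^Tn)^2\le(v^TG^{-1}v)\,3gj$. ∎

We first find suitable signs. Starting from $n=0$, take the first $k$ with $|(Gn)_k|<g$, and branch to $n+e_k$ and $n-e_k$. Search this binary tree breadth first, until a vector is found for which no such $k$ exists.

By Lemma A.1, the branch that follows the signs of a minimizer for $\operatorname{cap}(G)$ ends by depth $3g\operatorname{cap}(G)$. So the search stops at a depth $j\le3g\operatorname{cap}(G)$, in time $2^{C\kappa}K^C$. Along every branch, $n^TGn$ grows by less than $3g$ per step. Hence the vector $v=Gn/g$ obtained from the search satisfies
$$
|v_k|\ge1\ \text{ for all }k,\qquad v^TG^{-1}v\le3j/g\le9\operatorname{cap}(G).
$$
Changing the signs of coordinates of $Z$ conjugates $\Delta$ and $\Sigma$ by a sign matrix. It preserves $\Gamma$, $\kappa$ and our assumptions. We may therefore assume $v_k\ge1$ for all $k$. Put $m=\lfloor3g\,v^TG^{-1}v\rfloor$, so that $3\le m\le C\kappa\le CK$.

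A *move* is an update $n\mapsto n+e_k$ with $(Gn)_k<g$. By Lemma A.1, every sequence of moves from $0$ has length at most $m$. Define
$$
D=D(n)=\{k:n_k>0\},\qquad A=A(n)=\{k:(Gn)_k\ge g\}.
$$
A *node* is a vector reachable by moves for which $D\subseteq A$. The root is $0$.

A node has one child for each $k\notin A$. To obtain it, make the move at $k$, and then make moves at indices in $D\cup\{k\}$, smallest index first, until none is available. The result is a node with support $D\cup\{k\}$. The resulting tree has depth at most $m$, and every node satisfies
$$
|D|\le\|n\|_1\le m,\qquad n^TGn\le3gm.\tag{3}
$$

### A.2 Reading a Configuration at One Node

**Lemma A.2.** For each node there is a randomized map whose output represents $\mathbb I(D\subseteq\gamma)\,\delta_{\gamma\cap A}$ when its input has density $f_\gamma$. For every fixed input, the second moment of its weight and its expected running time are at most $K^{C\kappa_*}$.

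*Proof.* At the root, output $(1,\emptyset)$. For any other node, set
$$
(\rho,M^2)=\begin{cases}(L,\ C_0\log K)&\text{in the regular case},\\(m,\ C_0m\log K)&\text{otherwise},\end{cases}
$$
where the large constant $C_0$ is chosen below. The principal submatrix $\Delta_D$ satisfies $\Delta_D\preceq\rho I$.

Let $t=(M/g)n$ and $u=\Sigma t$. For $l\in A\setminus D$ we have $(\Sigma n)_l=(Gn)_l$, and so $u_l\ge M$. In the regular case this also holds for $l\in D$.

By (3), $t^T\Sigma t\le3M^2m$ and $t^T\Delta t\le\|t\|_1^2\le M^2m^2$. In the regular case we also have $t^T\Delta t\le L^2t^T\Sigma t$. Hence in both cases
$$
t^T\Sigma t+t^T\Delta t\le CC_0\,\kappa_*\log K.\tag{4}
$$

*Step 1: shifting the effects.* Let $X$ consist of the rows of $\Sigma^{1/2}$ indexed by $D$, and put $H=\frac12X^T\Delta_D^{-1}X$. Then $\operatorname{tr}H\le L^2m$. For $x\in\mathbb R^D$ define
$$
W_0(x)=\det(I+H)^{1/2}\exp\Big\{t_D^Tx-\tfrac12t^T\Sigma t-\tfrac14(x-u_D)^T\Delta_D^{-1}(x-u_D)\Big\}.
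$$
Write $\alpha=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. The first two terms in the exponent shift the mean of $\zeta$ to $\Sigma^{1/2}t$. The last term is centered at this mean and adds $H$ to the precision. Thus $\mathbb EW_0(\alpha_D)=1$.

Let $Q$ be the law of $\alpha$ reweighted by $W_0(\alpha_D)$. It is Gaussian with mean $u$ and covariance $\Sigma'=\Sigma^{1/2}(I+H)^{-1}\Sigma^{1/2}$, and
$$
\frac{\Sigma}{1+L^2m}\preceq\Sigma'\preceq\Sigma,\qquad\Sigma'_D\preceq2\Delta_D.\tag{5}
$$
The last inequality is $E(I+E^TE)^{-1}E^T\preceq I$ for $E=(2\Delta_D)^{-1/2}X$. Maximizing the exponent and using $\det(I+H)\le e^{\operatorname{tr}H}$ gives
$$
\sup W_0\le\exp\{L^2m+\tfrac12t^T\Sigma t+t^T\Delta t\}.\tag{6}
$$

*Step 2: removing configurations that miss part of $D$.* Put
$$
\psi(x)=\prod_{k\in D}\big(1-e^{-x_k^2/(8\rho)}\big),\qquad q=\mathbb E_Q\,\psi(\alpha_D),\qquad W=W_0\psi/q.
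$$
The function $W$ vanishes whenever a coordinate of its argument is zero. Let $Q^*$ be the law of $\alpha$ reweighted by $W(\alpha_D)$. Then $dQ^*/dQ\le1/q$. We now bound $q$ from below.

In the regular case, each $\alpha_k$ with $k\in D$ has mean at least $M$ and variance at most $L$ under $Q$. A Gaussian integral gives $\mathbb E_Qe^{-\alpha_k^2/(8L)}\le e^{-M^2/(10L)}$. So $q\ge1-Ke^{-M^2/(10L)}\ge1/2$ for large $C_0$.

In the other case, (5) gives $\operatorname{Var}_Q\alpha_k\ge c/m$. Bounding the normal density and taking a union bound, we find that $\min_{k\in D}|\alpha_k|\ge cm^{-3/2}$ with $Q$-probability at least $1/2$, whatever the means. So $q\ge\frac12(cm^{-4})^m\ge K^{-Cm}$, with $C$ independent of $C_0$.

In both cases we can now fix $C_0$ so that
$$
q^{-1}Ke^{-M^2/(128L)}\le1/16.\tag{7}
$$

*Step 3: realizing $W$ from noisy data.* Expanding $\psi$ expresses $qW$ as a signed sum of $2^{|D|}$ functions, one for each $S\subseteq D$, of the form
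$$
\beta\exp\{-\tfrac12(x-x_0)^TP(x-x_0)\},\qquad P=\tfrac12\Delta_D^{-1}+\frac{I_S}{4\rho}\preceq\tfrac34\Delta_D^{-1}.
$$
Here $I_S$ is the coordinate projection onto $S$, and $0<\beta\le\sup W_0$. Such a function is the convolution of the $\mathcal N(0,\Delta_D)$ density with
$$
\beta\det(I-P\Delta_D)^{-1/2}\exp\{-\tfrac12(x-x_0)^T(P^{-1}-\Delta_D)^{-1}(x-x_0)\}.
$$
The latter is at most $2^{|D|}\beta$, since the eigenvalues of $I-P\Delta_D$ are at least $1/4$. Summing and using (4) and (6), we obtain an explicit function $w_0$ with
$$
\mathbb E\,w_0(x+\xi_D)=W(x),\qquad\sup|w_0|\le4^mq^{-1}\sup W_0\le K^{C\kappa_*}.
$$
Both $q$ and $w_0(x)$ are sums of $2^{|D|}$ Gaussian expressions, and can be computed in time $2^mK^C$.

*Step 4: thresholding.* For $l\in A\setminus D$, put $r_l=\Delta_{lD}\Delta_D^{-1}$ and $U_l=Z_l-r_l(Z_D-u_D)$. Let
$$
Y=D\cup\{l\in A\setminus D:U_l>M/2\}.
$$
With $\mu=\gamma\cdot\alpha$ and $\xi'_l=\xi_l-r_l\xi_D$, we have
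$$
U_l=\mu_l-r_l(\mu_D-u_D)+\xi'_l.
$$
The vector $\xi'$ is independent of $\xi_D$. So $Y$ and $Z_D$ are independent given $\alpha$, and
$$
\mathbb E[w_0(Z_D)\delta_Y]=\mathbb E[W(\mu_D)\delta_Y]=\mathbb I(D\subseteq\gamma)\,R(\gamma\cap A,\cdot).
$$
Here $R$ is a Markov kernel on $\{x:D\subseteq x\subseteq A\}$. The row $R(x,\cdot)$ is the law of $Y$ when $\mu=x\cdot\alpha$ and $\alpha\sim Q^*$, with $\xi'$ independent and distributed as before. Entries of $\gamma$ outside $A$ play no role, because those tissues are never examined.

We can sample from $Q^*$ by rejection from $Q$, with $1/q$ expected trials. Hence we can sample from $R(x,\cdot)$.

Under $Q$, the variable $U_l$ is normal with mean $x_lu_l$. By (5), $\operatorname{Var}_Q(r_l\alpha_D)\le2r_l\Delta_Dr_l^T\le2$, and $\operatorname{Var}\xi'_l\le1$. So the standard deviation of $U_l$ is at most $\sqrt L+\sqrt2+1\le4\sqrt L$. Tissue $l$ is therefore misread with probability at most $e^{-M^2/(128L)}$ under $Q$. A union bound, the inequality $dQ^*/dQ\le1/q$ and (7) give $R(x,x)\ge15/16$.

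*Step 5: removing the remaining bias.* The kernel $I-R$ can be represented as follows. Given $x$, draw $y\sim R(x,\cdot)$. If $y=x$, return $(0,x)$. Otherwise return $(2,x)$ or $(-2,y)$ with equal probability. The second moment of the weight is at most $1/4$.

The rows of $I-R$ have $\ell_1$ norm at most $1/8$, so $R^{-1}=\sum_{j\ge0}(I-R)^j$. Draw $j\ge0$ with probability $2^{-j-1}$, apply the preceding map $j$ times, and multiply the weight by $2^{j+1}$. This represents $R^{-1}$, with second moment at most $\sum_j2^{j+1}4^{-j}=4$. Applying it to $(w_0(Z_D),Y)$ proves the lemma. ∎

### A.3 Completion of the Proof

At a given node, define the signed kernel
$$
\mathcal J(x,\cdot)=\frac{\delta_x-\delta_{x\cap A}}{\max\{1,|x\setminus A|\}}.
$$
A fair coin represents it with a weight of absolute value at most two. For every $\gamma$,
$$
\mathbb I(D\subseteq\gamma)\,\delta_\gamma=\mathbb I(D\subseteq\gamma)\,\delta_{\gamma\cap A}+\sum_{k\notin A}\mathbb I(D\cup\{k\}\subseteq\gamma)\,\mathcal J(\gamma,\cdot).
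$$
Indeed, when $D\subseteq\gamma$, exactly $|\gamma\setminus A|$ indicators in the sum equal one.

We represent the left side by induction from the leaves, where the sum is empty. Choose one of the $K-|A|+1$ terms uniformly, and multiply the weight by their number. For the first term, use Lemma A.2. For term $k$, run the procedure of the corresponding child, which represents $\mathbb I(D\cup\{k\}\subseteq\gamma)\delta_\gamma$, and then apply $\mathcal J$.

At the root this represents $\delta_\gamma$, which is (i). A run follows one path of length at most $m$ and calls Lemma A.2 once. Its second moment is at most $(2K+2)^{2(m+1)}K^{C\kappa_*}$, and its expected time is at most $K^{C\kappa_*}$. Since $m\le C\kappa$, this gives (ii). ∎

## B Proof of Theorem 3.2

### B.1 The Chance That No Coordinate Is Small

We use two classical facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). For a centered Gaussian vector $V$, we have $\mathbb P(\max_k|V_k|\le r)\ge\prod_k\mathbb P(|V_k|\le r)$ (Šidák, 1967).

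**Lemma B.1.** Let $V\sim\mathcal N_K(0,S)$, where $S$ is positive definite and $S_{kk}\le\sigma^2$. Suppose $0<\kappa\le\min\{K,\operatorname{cap}(S)\}$. For each $\theta>0$ there is $c=c(\theta,\sigma)>0$ such that
$$
\mathbb P\big(\min_k|V_k|\ge\theta\big)\le\exp\big(-c\kappa/\sqrt{\log(2K/\kappa)}\big).
$$

*Proof.* For $y\in\{-1,1\}^K$, let $P_y(x)=\mathbb P(y_kV_k\ge x\text{ for all }k)$. By Prékopa's theorem, $P_y$ is log-concave in $x$.

The event defining $P_y(\theta)$ is a convex set at Mahalanobis distance at least $\theta\sqrt\kappa$ from the origin. It lies in a half-space at that distance, so $P_y(\theta)\le e^{-\theta^2\kappa/2}$. A union bound over $y$ would lose a factor $2^K$. We instead compare each event with the orthant containing it.

Let $\tau=\min\{1/2,\ \theta^2\kappa/(8K)\}$ and $r=\sigma\sqrt{2\log(1/\tau)}$. Then $\mathbb P(|V_k|>r)\le\tau$, and Šidák's inequality gives
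$$
P_y(-r)\ge(1-\tau)^K\ge e^{-2K\tau}\ge e^{-\theta^2\kappa/4}.
$$
Put $\beta=\theta/(r+\theta)$, so that $0=(1-\beta)\theta+\beta(-r)$. Log-concavity gives $P_y(0)\ge P_y(\theta)^{1-\beta}P_y(-r)^\beta$. Therefore
$$
P_y(\theta)\le P_y(0)\Big(\frac{P_y(\theta)}{P_y(-r)}\Big)^{\beta}\le P_y(0)\,e^{-\beta\theta^2\kappa/4}.
$$
Now sum over $y$, using $\sum_yP_y(0)=1$ and $r+\theta\le C(\theta,\sigma)\sqrt{\log(2K/\kappa)}$. ∎

### B.2 Construction of the Two Distributions

Fix $\omega_0\in(0,1)$, to be chosen in terms of $\epsilon$. For $\omega_0\le|\omega|\le\pi$, let $\nu_\omega(\gamma)=2^{-K}e^{i\omega|\gamma|}$. We first show that $f_{\nu_\omega}$ is small.

Put $\sigma_0=L^{-1/2}$. By (A) we can write $\xi=\sigma_0\zeta+\xi''$, where $\zeta$ is standard normal and independent of $\xi''$. Let $\phi$ be the $\mathcal N(0,\sigma_0^2)$ density. Then $f_{\nu_\omega}$ is an average, over $\alpha$ and $\xi''$, of translates of
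$$
\prod_k\tfrac12\{\phi(z_k)+e^{i\omega}\phi(z_k-\alpha_k)\}.
$$
For $x,y\ge0$ we have $|x+e^{i\omega}y|\le x+y-2c_0\min(x,y)$, where $c_0=1-\cos(\omega_0/2)$. Writing $\bar\Phi$ for the standard normal tail and integrating each factor, we get
$$
\|f_{\nu_\omega}\|_1\le h:=\mathbb E\prod_k\Big\{1-2c_0\bar\Phi\Big(\frac{|\alpha_k|}{2\sigma_0}\Big)\Big\}.\tag{8}
$$

For $0<\theta\le\sigma_0/2$ and $x\in\mathbb R$,
$$
\mathbb P(|x+\sigma_0\zeta_1|<\theta)\le2\theta\,\phi\big((|x|-\sigma_0/2)_+\big).
$$
The ratio of $\phi((|x|-\sigma_0/2)_+)$ to $\bar\Phi(|x|/(2\sigma_0))$ is bounded in $x$. So for a small $\theta=\theta(\omega_0,L)$, this probability is at most $2c_0\bar\Phi(|x|/(2\sigma_0))$ for all $x$. It follows that
$$
h\le\mathbb P\big(\min_k|\alpha_k+\sigma_0\zeta_k|\ge\theta\big).
$$
Since $\sigma_0\le1$, we have $\operatorname{cap}(\Sigma+\sigma_0^2I)\ge\kappa$. Lemma B.1 gives $h\le\exp(-c'\kappa/\sqrt{\log(2K/\kappa)})$, with $c'=c'(\omega_0,L)>0$.

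Next we combine the frequencies. Let $\chi$ be the even function on $[-\pi,\pi]$ that is zero for $|\omega|\le\omega_0$, one for $|\omega|\ge2\omega_0$, and linear in between. Define the real sequence
$$
a_j=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\omega)(1-e^{i\omega})e^{ij\omega}\,d\omega=\mathbb I(j=0)-\mathbb I(j=-1)-d_j.
$$
The $d_j$ are Fourier coefficients of $(1-\chi(\omega))(1-e^{i\omega})$. This function is supported on $[-2\omega_0,2\omega_0]$, is bounded by $2\omega_0$, and is $3$-Lipschitz. Thus $|d_0|\le2\omega_0^2$, and Parseval's identity gives $\sum_jj^2d_j^2\le6\omega_0$. By Cauchy–Schwarz, $\sum_j|d_j|\le7\sqrt{\omega_0}$.

Let $r=\lfloor K/2\rfloor+1$, and define
$$
\nu(\gamma)=a_{|\gamma|-r}\Big/\binom K{r-1}.
$$
The binomial coefficient is a largest one, so it is at least $2^K/(K+1)$. Writing $\nu$ as an integral of the measures $\nu_\omega$ and using (8), we obtain $\|f_\nu\|_1\le2(K+1)h$.

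Let $\mathcal U_j$ be the uniform distribution on $\{|\gamma|=j\}$. Since $\binom Kr\ge(1-2/K)\binom K{r-1}$,
$$
\|\nu-(\mathcal U_r-\mathcal U_{r-1})\|_1\le7\sqrt{\omega_0}+2/K.
$$
Choose $\omega_0$ and $K_\epsilon$ so that the right side is at most $\epsilon/4$. The positive and negative parts of $\nu$ are then within $\epsilon/4$ of $\mathcal U_r$ and $\mathcal U_{r-1}$ in $\ell_1$. Their masses $m_\pm$ exceed $1/2$, and their normalizations $q^\pm$ satisfy $q^+(\mathrm{Maj})\ge1-\epsilon/2$ and $q^-(\mathrm{Maj})\le\epsilon/2$.

As $|m_+-m_-|=|\int f_\nu|\le\|f_\nu\|_1$, we have
$$
\|f_{q^+}-f_{q^-}\|_1\le\frac{\|f_\nu\|_1+|m_+-m_-|}{m_+}\le4\|f_\nu\|_1\le16Kh.
$$
The distributions $p^\pm=(1-2/K)q^\pm+(\delta_{\mathbf 0}+\delta_{\mathbf 1})/K$ have all the required properties. ∎

**Remark.** Consider the grouped model of Section 5, with $L=2$. Given that a group factor equals $x$, the $\ell$ corresponding terms of (8) are independent, and each has mean at most $1-ce^{-x^2}$. Splitting at $x^2=\frac12\log\ell$ gives $h\le(\ell^{-1/4}+e^{-c\sqrt\ell})^d$. The proof of Corollary 3.3 then yields $\log N^*\ge\frac14d\log\ell-Cd-C\log K$.

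## C Proof of Theorem 4.1

### C.1 Estimation of $\Delta$ and $\Sigma$

Like Li et al. (2018), we estimate the covariances from pairs of tissues, but we use moments. Fix $k<l$, and put $\pi_k=\mathbb P(\Gamma_k=1)$ and $\pi_{kl}=\mathbb P(\Gamma_k=\Gamma_l=1)$. Let $h_{ij}=\mathbb E[H_i(Z_k)H_j(Z_l)]$, where $H_i$ is the probabilists' Hermite polynomial of degree $i$.

Write $x=\Gamma_k\Sigma_{kk}$, $y=\Gamma_l\Sigma_{ll}$ and $v=\Delta_{kl}+\Gamma_k\Gamma_l\Sigma_{kl}$. Since $\Delta$ has unit diagonal,
$$
\sum_{i,j}h_{ij}\frac{s^it^j}{i!\,j!}=\mathbb E\exp\{(xs^2+2vst+yt^2)/2\}.
$$
Comparing coefficients gives
$$
h_{20}=\mathbb Ex,\quad h_{40}=3\mathbb Ex^2,\quad h_{11}=\mathbb Ev,\quad h_{31}=3\mathbb Exv,
$$
$$
h_{22}=\mathbb E(xy+2v^2),\qquad h_{42}=\mathbb E(3x^2y+12xv^2).
$$
These equations can be solved in turn, with $\Sigma_{ll}$ obtained by symmetry:
$$
\Sigma_{kk}=\frac{h_{40}}{3h_{20}},\qquad\pi_k=\frac{h_{20}}{\Sigma_{kk}},\qquad\Delta_{kl}=\frac{h_{11}-h_{31}/(3\Sigma_{kk})}{1-\pi_k},
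$$
$$
\pi_{kl}=\frac{2h_{22}-h_{42}/(3\Sigma_{kk})-4(1-\pi_k)\Delta_{kl}^2}{\Sigma_{kk}\Sigma_{ll}},\qquad\Sigma_{kl}=\frac{h_{11}-\Delta_{kl}}{\pi_{kl}}.
$$
By (A) and (B), every quantity here is bounded by $C$, and every denominator is at least $c/K$. The formulas are therefore $K^C$-Lipschitz within distance $K^{-C}$ of the true moments.

We may assume $b\le N/2$, since otherwise the theorem is vacuous. Divide the blocks into two groups, each with at least $N/4$ pairs. Within one group, insert the empirical moments into the formulas, and set any negative eigenvalues of the estimate of $\Sigma$ to zero. This last step does not increase the Frobenius error. Call the results $\hat\Delta$ and $\hat\Sigma$, where $\hat\Delta$ has unit diagonal.

Each empirical moment has variance at most $Cb/N$. By Chebyshev's inequality and a union bound, for $0<\tau\le1$,
$$
\mathbb P\big(\|\hat\Delta-\Delta\|_F+\|\hat\Sigma-\Sigma\|_F>\tau\big)\le\frac{K^Cb}{N\tau^2}.\tag{9}
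$$
Undefined estimates are counted in this event.

Suppose the error is at most $\tau\le1/(2L)$. Then the estimates satisfy (A) with constant $2L$, and they are regular with that constant if the true matrices are regular. Also $I+\hat\Sigma\succeq(I+\Sigma)/2$, so their effective number of tissues is at most $2\kappa$.

Let $\hat f_\gamma$ be the fitted component densities. The covariances of $\hat f_\gamma$ and $f_\gamma$ are both at least $I/(2L)$, and they differ by at most $\tau$ in Frobenius norm. Their Kullback–Leibler divergence is thus at most $C\tau^2$. Pinsker's inequality gives
$$
\max_\gamma\|\hat f_\gamma-f_\gamma\|_1\le C\tau.\tag{10}
$$

### C.2 Cross-Fitting

For each $\lambda$, take the estimates from the group that does not contain $\lambda$. Apply Theorem 3.1 to $Z_\lambda$, with these estimates and constant $2L$, to obtain $(w_\lambda,\hat\gamma_\lambda)$. Then draw $\hat Z_\lambda$ from $\hat f_{\hat\gamma_\lambda}$. Use independent randomness for different pairs. If the estimates are undefined or violate (A) with constant $2L$, return the zero triple.

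Condition on the group that supplies the estimates, and suppose their error is at most $\tau\le1/(2L)$. The bound in Theorem 3.1 is then at most $B_1=K^{C\kappa_*}$. The function
$$
\Psi(z)=\mathbb E[w_\lambda F(\hat\gamma_\lambda,\hat Z_\lambda)\mid Z_\lambda=z]
$$
has norm at most $\sqrt{B_1}$. By Theorem 3.1(i),
$$
\int\Psi(z)\hat f_\gamma(z)\,dz=\int F(\gamma,z)\hat f_\gamma(z)\,dz .
$$
Replace $\hat f_\gamma$ by $f_\gamma$ on both sides using (10), and average over $p$. This shows that each summand has conditional bias at most $C\tau\sqrt{B_1}$. Take $\tau=c\epsilon/\sqrt{B_1}$, with $c$ small enough that this bias is at most $\epsilon/2$ and $\tau\le1/(2L)$.

The blocks in the other group are conditionally independent. A block of size $b_i$ contributes a sum with expected squared norm at most $b_i^2B_1$. The centered sum over the group therefore has expected squared norm at most $bNB_1$. Its norm exceeds $N\epsilon/4$ with conditional probability at most $16B_1b/(N\epsilon^2)$.

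Adding this bound and (9) over the two groups proves the inequality in the theorem. The statement about running time follows from (9) with $\tau=1/(2L)$ and Theorem 3.1(ii). ∎
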